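# A short proof of consistent tuning parameter selection in group-penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Wu and Jin (2019) gave conditions under which the adaptive group LASSO, tuned by the extended regularized information criterion (ERIC), recovers the true groups of a generalized linear model of diverging dimension. We give a short, self-contained proof. A null group can enter only at a very small tuning parameter, where ERIC also charges more for every true coefficient. This extra charge absorbs the noise fitted by the true model, so one likelihood ratio inequality finishes the argument. No proxy criterion, third derivative or bound on the model size is needed. For non-normal responses, the original proof uses a rate condition that its statement omits. We assume a weaker one and show that the theorem is false without it. The same argument covers group SCAD and group MCP.

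**Keywords** adaptive group LASSO, information criterion, method of mixtures, regularization parameter, selection consistency

**MSC(2010)** 62H12, 62J12

## 1 Introduction

When predictors come in groups, such as the indicators of a factor, one usually wants to keep or discard each group as a whole. The group LASSO of Yuan and Lin [16] does this by penalizing the Euclidean norm of each block of coefficients. Its adaptive version (see [14]) and its concave versions (see [8]) recover the true groups if the tuning parameter has the right order. In practice that parameter must be chosen from the data.

Information criteria are a standard way to choose it. Chen and Chen [4] and Wang et al. [15] modified the Bayesian information criterion for diverging dimension. Fan and Tang [6] treated generalized linear models, and Gao and Carroll [7] treated more general likelihoods with group penalties. Hui et al. [9] introduced ERIC for the adaptive LASSO. Its charge per coefficient depends on the tuning parameter itself. Li et al. [11] carried ERIC over to groups whose number and sizes diverge, and their main result [11, Theorem 3.4] is its selection consistency.

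The proof in [11], the only one we know, has four parts. It establishes consistency of the estimator at a suitable tuning parameter, treats under-fitted and over-fitted models separately for a proxy criterion based on refitted estimates, and transfers the conclusions to ERIC. The over-fitted case rests on coordinatewise tail bounds, with a constant in the exponent that is assumed to exceed one.

In this paper, we compare the selected value $\hat\lambda$ directly with one deterministic value $\lambda_1$. If the selected model is too large, then $\hat\lambda$ is of smaller order than $\lambda_1$. The $p_0$ true coefficients then cost an additional $2\nu p_0\log(\lambda_1/\hat\lambda)$, where $\nu$ is the constant in ERIC. The corresponding term is discarded in [11]. Keeping it lets us ignore every error of order $p_0$. In particular, we never have to compare the maximized likelihoods of two nested models: a bound on the likelihood ratio against the true parameter is enough, and it takes a few lines to prove.

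Section 2 fixes the notation, and Section 3 states the results. Section 4 shows why the published statement needs a small correction for non-normal responses. Section 5 discusses the scope of the argument. All proofs are in Appendix A, and none of them relies on a result of [11].

## 2 Group-penalized likelihood and the criterion

### 2.1 Model and estimators

Given an $n\times p_n$ design $X$, the responses $y_1,\dots,y_n$ are independent with densities
$$\exp\{(y_i\theta_i-b(\theta_i))/\phi+c(y_i,\phi)\},\qquad \theta=X\beta .$$
As in the proofs of [11], the dispersion $\phi$ is a known constant. Normal responses correspond to $b(\theta)=\theta^2/2$. We write $\ell(\beta)$ for the log-likelihood.

The vector $\beta$ has $g_n$ blocks $\beta_j$ of sizes $d_j$, the smallest and largest sizes being $d_{\min}$ and $d_{\max}$. A model is a set $\alpha$ of groups, and its dimension is $d(\alpha)=\sum_{j\in\alpha}d_j$. The true parameter is $\beta^0$, the true model is $\alpha_0=\{j:\beta_j^0\ne0\}$, and $p_0=d(\alpha_0)$. Groups outside $\alpha_0$ are called null.

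Let $\tilde\beta^\alpha$ maximize $\ell$ among vectors supported on $\alpha$. We write $\tilde\beta$ for this estimate in the full model and $\beta^*$ for $\tilde\beta^{\alpha_0}$. For a fixed $\gamma>0$, the adaptive group LASSO is
$$\hat\beta_\lambda=\arg\max_\beta\Big\{\ell(\beta)-\lambda\sum_{j}w_j\|\beta_j\|\Big\},\qquad w_j=\frac{\sqrt{d_j}}{\|\tilde\beta_j\|^{\gamma}}. \tag{2.1}$$
A group with infinite weight is held at zero. The concave group estimators are
$$\hat\beta_\lambda=\arg\max_\beta\Big\{\ell(\beta)-n\sum_j\rho(\|\beta_j\|;\sqrt{d_j}\lambda,a)\Big\}. \tag{2.2}$$
Here $\rho(0;\lambda,a)=0$, and $\rho'(t;\lambda,a)$ equals $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a>2$ for SCAD, and $(\lambda-t/a)_+$ with $a>1$ for MCP.

### 2.2 The information criterion

Let $\alpha_\lambda$ be the set of nonzero groups of $\hat\beta_\lambda$. For a fixed $\nu>0$, put
$$\mathrm{ERIC}_\nu(\lambda)=-2\ell(\hat\beta_\lambda)+2\nu\, d(\alpha_\lambda)\log(n\phi/\lambda). \tag{2.3}$$
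For (2.2), the $\lambda$ inside the logarithm is replaced by $n\lambda$. We denote by $\hat\lambda$ any minimizer of the criterion over a given range $[\lambda_{\min},\lambda_{\max}]$.

## 3 Selection consistency

### 3.1 The adaptive group LASSO

Put $r_n=(p_n/n)^{\gamma/2}$. The following are Conditions 1–5 of [11], without the parts that we do not need.

**Condition 1.** $\lambda_{\min}>0$ and $\lambda_{\max}=o(n)$.

**Condition 2.** $g_n=n^{\kappa_1+o(1)}$, and both $d_{\min}$ and $d_{\max}$ are $n^{\kappa_2+o(1)}$, where $\kappa_1+\kappa_2<1$.

**Condition 3.** $\nu>2\kappa_1/(1-\kappa_1)$. There are positive constants $c_0,c_1,c_2$ such that $c_0\le b''(\theta)/\phi\le1/c_0$ for all real $\theta$ and, with probability tending to one, the eigenvalues of $X^{\mathrm T}X/n$ lie in $[c_1,c_2]$.

**Condition 4.** For some constant $M>0$, $\|\beta_j^0\|>M\sqrt{d_j}$ for all $j\in\alpha_0$.

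**Condition 5.** Some sequence $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$ satisfies (a) $\lambda_0\sqrt{p_0/n}\to0$ and (b) $\lambda_0/(r_n\sqrt{ng_n})\to\infty$.

For non-normal responses we also require
$$r_n\sqrt{np_0/d_{\min}}=o(\lambda_{\max}). \tag{3.1}$$

**Remark 3.1.** (i) The proof in [11] uses more than (3.1). To dispose of the term $K_2$ in its Lemma A.1, it takes Condition 5(b) to give $r_n\sqrt{np_n/d_{\min}}=o(\lambda_0)$. This implies (3.1), since $p_0\le p_n$ and $\lambda_0\le\lambda_{\max}$. Condition 5 as printed implies (3.1) if $d_{\max}=O(d_{\min})$, if $p_0=O(g_nd_{\min})$, or if $\lambda_{\max}\ge\sqrt n$. Section 4 shows that (3.1) cannot be omitted in general.

(ii) In [11] the eigenvalue bounds are worded for models of at most $K$ groups. They are applied there to the full design, both for the rate of $\tilde\beta$ (Remark 3.1 of that paper) and in the proof of Lemma A.1, and we state them as they are applied. If the rate $\|\tilde\beta-\beta^0\|=O_p(\sqrt{p_n/n})$ is instead taken as given, our proof uses them only for single groups and for the models $\alpha_0\cup\alpha_\lambda$.

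The proof rests on two finite-sample lemmas. In both, $X$ is a fixed design satisfying the bounds of Condition 3. For $\alpha\supseteq\alpha_0$, let
$$L_\alpha=\ell(\tilde\beta^\alpha)-\ell(\beta^0)\ge0 .$$

**Lemma 3.2.** *For $\alpha\supseteq\alpha_0$ and $0<t<1$,*
$$\mathrm E\,e^{tL_\alpha}\le e^{C_t\,d(\alpha)},\qquad C_t=\frac1{2(1-t)c_0^2}.$$

For the second lemma, put
$$c_*=c_0c_1,\qquad c^*=c_2/c_0,\qquad T=\nabla\ell(\beta^*),\qquad W^2=\sum_{j\in\alpha_0}w_j^2 .$$

**Lemma 3.3.** *For every $\lambda>0$, the estimator* (2.1) *has the following properties.*

(a) $\ell(\hat\beta_\lambda)\ge\ell(\beta^*)-\lambda^2W^2/(2c_*n)$.

(b) *If $\lambda w_j>\|T_j\|+2(c^*/c_*)\lambda W$ for all $j\notin\alpha_0$, then $\alpha_\lambda\subseteq\alpha_0$.*

**Remark 3.4.** The techniques behind both lemmas are known. Lemma 3.2 uses the method of mixtures (see [12], and [5] for exponential families), with a Gaussian shift of the kind used by Kakade and Ng [10]. Spokoiny [13] derived bounds of this type from a general theory of random fields, and Chardon et al. [3] obtained related bounds for logistic regression. Summing likelihood ratio bounds over models goes back at least to Barron and Cover [1]. Lemma 3.3 combines the usual basic inequality for the LASSO with the optimality conditions (see [2]). Our contribution is to see that the dependence of ERIC on $\lambda$ makes these crude tools sufficient.

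**Theorem 3.5.** *Let Conditions* 1–5 *hold, together with* (3.1) *if the responses are not normal. Then the adaptive group LASSO satisfies* $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to1$.

**Remark 3.6.** This is [11, Theorem 3.4], with the correction explained in Remark 3.1(i) and with several hypotheses removed. We need no bound $K$ on the model size, no bound on $b'''$ and no upper bound on $\nu$. The lower bound $\nu>2(\kappa_1+\kappa_2)/(1-\kappa_1)$ is relaxed, and the separate restriction on $\gamma$ in [11, Lemma 3.2(b)] is not used.

### 3.2 Concave group penalties

For (2.2), Conditions 1, 4 and 5 are replaced as follows.

**Condition 1′.** $\lambda_{\min}>0$ and $\lambda_{\max}\to0$.

**Condition 4′.** $a>1+1/c_*$ for SCAD and $a>1/c_*$ for MCP. Moreover, $\min_{j\in\alpha_0}\|\beta_j^0\|/(\sqrt{d_j}\lambda_{\max})\to\infty$.

**Condition 5′.** Some sequence $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$ satisfies $\lambda_0\sqrt{nd_{\min}/p_n}\to\infty$.

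These conditions come from [11, Theorem 3.9]. The signal condition there involves an unspecified $\lambda$, and we take it to hold throughout the range. Condition 5′(a) of [11] is not needed.

**Theorem 3.7.** *Under Conditions* 1′, 2, 3, 4′ *and* 5′, *group SCAD and group MCP satisfy* $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to1$.

## 4 An example with unequal groups

Condition 2 allows $d_{\max}/d_{\min}$ to diverge slowly. In a nonlinear model, fitting a large true group can then bias the estimate of a small null group enough to keep it in every candidate model. The next result justifies (3.1) and plays no part in the proofs of the theorems.

**Proposition 4.1.** *There is a sequence of generalized linear models with independent and identically distributed observations that satisfies Conditions* 1–5 *as printed in* [11], *with Condition* 5 *holding throughout the range, and for which* $\mathrm P(\alpha_{\hat\lambda}=\alpha_0)\to0$.

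In the example, $p_0\to\infty$, the left side of (3.1) is asymptotic to $p_0$, and $\lambda_{\max}=p_0/(\log p_0)^3$. So (3.1) is sharp there up to a power of $\log p_0$.

## 5 Discussion

With a criterion that charges a fixed amount per coefficient, the charges for the true coefficients cancel when a larger model is compared with the true one. Their contributions to the likelihood must then be shown to cancel too, uniformly over models. With ERIC the charges do not cancel, and their difference favors the true model. This is why the proof is short.

As in [11], the variance function is bounded above and below on the whole real line, which excludes logistic and Poisson responses. We make no claim about the separate results of [11] on the inconsistency of the Bayesian information criterion or on ultra-high dimensions.

## Appendix A

In Appendices A.1–A.3 we condition on a design satisfying the eigenvalue bounds. All estimates are uniform over such designs. We abbreviate "with probability tending to one" to w.h.p.

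By Condition 3, the eigenvalues of $-\nabla^2\ell$ lie in $[c_*n,c^*n]$ everywhere. For $\beta$ supported on $\alpha$, Taylor's formula at $\tilde\beta^\alpha$ gives
$$\frac{c_0}{2}\|X(\beta-\tilde\beta^\alpha)\|^2\le\ell(\tilde\beta^\alpha)-\ell(\beta)\le\frac1{2c_0}\|X(\beta-\tilde\beta^\alpha)\|^2. \tag{A.1}$$

### Appendix A.1 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma* 3.2. Put $s=(1-t)c_0$ and $v=\tilde\beta^\alpha-\beta^0$. Let $Z$ be a normal vector supported on $\alpha$, independent of the responses, with density proportional to $\exp(-s\|Xz\|^2/2)$. Then $\mathrm E_Z Z=0$ and $\mathrm E_Z\|XZ\|^2=d(\alpha)/s$. Shifting the variable of integration by $v$ gives
$$\begin{aligned}
\mathrm E_Z\, e^{\ell(\beta^0+Z)-\ell(\beta^0)}
&=\mathrm E_Z\exp\Big\{\ell(\tilde\beta^\alpha+Z)-\ell(\beta^0)-s(Xv)^{\mathrm T}XZ-\frac s2\|Xv\|^2\Big\}\\
&\ge\exp\Big\{L_\alpha-\frac{d(\alpha)}{2c_0s}-\frac s2\|Xv\|^2\Big\}\\
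&\ge\exp\{tL_\alpha-C_t\,d(\alpha)\}.
\end{aligned}$$
The first inequality uses Jensen's inequality and the upper bound in (A.1). The second uses the lower bound at $\beta=\beta^0$. The left side is a mixture of likelihood ratios, so its expectation over the responses is one. □

*Proof of Lemma* 3.3. Put $u=\hat\beta_\lambda-\beta^*$. By strong concavity, the objective in (2.1) is larger at its maximizer than at $\beta^*$ by at least $c_*n\|u\|^2/2$. Also $\sum_{j\in\alpha_0}w_j\|u_j\|\le W\|u\|$. Hence
$$\frac{c_*n}2\|u\|^2-\lambda W\|u\|+\lambda\sum_{j\notin\alpha_0}w_j\|u_j\|\ \le\ \ell(\hat\beta_\lambda)-\ell(\beta^*)\ \le\ \sum_{j\notin\alpha_0}\|T_j\|\,\|u_j\| ,$$
where the second inequality holds because $\ell$ is concave and $T_j=0$ for $j\in\alpha_0$. Minimizing the quadratic on the left proves (a).

Under the hypothesis of (b), the sum on the left dominates the sum on the right, so $\|u\|\le2\lambda W/(c_*n)$. For $j\notin\alpha_0$ we obtain
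$$\|\nabla_j\ell(\hat\beta_\lambda)\|\le\|T_j\|+c^*n\|u\|<\lambda w_j .$$
A nonzero block of $\hat\beta_\lambda$ must satisfy $\|\nabla_j\ell(\hat\beta_\lambda)\|=\lambda w_j$, so $j\notin\alpha_\lambda$. □

### Appendix A.2 Proof of Theorem 3.5

Lemma 3.2 with $t=1/2$ and Jensen's inequality give $\mathrm EL_\alpha\le2d(\alpha)/c_0^2$. By (A.1),
$$\|\tilde\beta-\beta^0\|=O_p(\sqrt{p_n/n}),\qquad\|\beta^*-\beta^0\|=O_p(\sqrt{p_0/n}). \tag{A.2}$$

*Step* 1: *null groups enter only at small $\lambda$.* By (A.2) and Condition 4, we have $W^2\le(2/M)^{2\gamma}p_0$ w.h.p., and $\max_{j\notin\alpha_0}\sqrt{d_j}/w_j=O_p(r_n)$. Dividing Condition 5(a) by 5(b) gives $r_n\sqrt{g_np_0}\to0$, so $\max_{j\notin\alpha_0}W/w_j=o_p(1)$. By Lemma 3.3(b), w.h.p. no null group is selected at any
$$\lambda>\Lambda:=2\max_{j\notin\alpha_0}\|T_j\|/w_j .$$

The score $S=\nabla\ell(\beta^0)$ has mean zero and covariance at most $c^*nI$, so $\mathrm E\sum_j\|S_j\|^2/d_j\le c^*ng_n$. Moreover, $\|T_j-S_j\|\le c^*n\|\beta^*-\beta^0\|=O_p(\sqrt{np_0})$ for all $j$. Therefore
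$$\Lambda=O_p(\lambda_*),\qquad\lambda_*=r_n\sqrt{ng_n}+r_n\sqrt{np_0/d_{\min}} .$$
For normal responses, $T=X^{\mathrm T}(I-H)(y-X\beta^0)/\phi$, where $H$ is the hat matrix of the true model. Then $T$ itself has mean zero and covariance at most $c^*nI$, and we omit the second term of $\lambda_*$.

Take $\lambda_1=\min\{\lambda_{\max},\lambda_0+\sqrt n\}$, which lies in $[\lambda_0,\lambda_{\max}]$. The first term of $\lambda_*$ is $o(\lambda_0)$. The second, when present, is $o(\sqrt n)$, and it is $o(\lambda_{\max})$ by (3.1). Thus $\lambda_*=o(\lambda_1)$.

Put $\bar\lambda=\lambda_*\min\{\log n,\sqrt{\lambda_1/\lambda_*}\}$, so that $\Lambda<\bar\lambda$ w.h.p. Since $r_n\le1$ and $p_0/d_{\min}\le n^{\kappa_1+o(1)}$,
$$\bar\lambda=o(\lambda_1),\qquad\bar\lambda\le n^{(1+\kappa_1)/2+o(1)}. \tag{A.3}$$
For some constant $C$, we now have w.h.p.
$$\alpha_\lambda\subseteq\alpha_0\ \text{ for all }\lambda\ge\bar\lambda\text{ in the range},\qquad\ell(\hat\beta_{\lambda_1})\ge\ell(\beta^0)-Cp_0. \tag{A.4}$$
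The second assertion follows from Lemma 3.3(a). Indeed, $\ell(\beta^*)\ge\ell(\beta^0)$, and for large $n$ Condition 5(a) gives $\lambda_1\le2\sqrt n$ unless $p_0=0$, in which case $W=0$.

On the event (A.4), for large $n$, the inequality $\mathrm{ERIC}_\nu(\hat\lambda)\le\mathrm{ERIC}_\nu(\lambda_1)$ yields
$$\ell(\hat\beta_{\hat\lambda})-\ell(\beta^0)\ge\nu\, d(\alpha_{\hat\lambda})\log\frac{n\phi}{\hat\lambda}-\nu p_0\log\frac{n\phi}{\lambda_1}-Cp_0, \tag{A.5}$$
both logarithms being positive by Condition 1.

*Step* 2: *no true group is lost.* Since $\lambda_1\ge\lambda_*\ge n^{-\gamma/2}$ for large $n$, the right side of (A.5) is at least $-O(p_n\log n)$. Also $\ell(\tilde\beta)-\ell(\beta^0)=O_p(p_n)$. Applying the lower bound in (A.1) for the full model at $\hat\beta_{\hat\lambda}$ and at $\beta^0$ gives
$$c_1n\|\hat\beta_{\hat\lambda}-\beta^0\|^2\le\|X(\hat\beta_{\hat\lambda}-\beta^0)\|^2=O_p(p_n\log n)=o_p(n).$$
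By Condition 4, $\alpha_{\hat\lambda}\supseteq\alpha_0$ w.h.p.

*Step* 3: *no null group is added.* Suppose that (A.4) holds and $\alpha_{\hat\lambda}=\alpha_0\cup\omega$ for a nonempty set $\omega$ of null groups. Then $\hat\lambda<\bar\lambda$, and (A.5) implies
$$L_{\alpha_0\cup\omega}\ge\nu\, d(\omega)\log\frac{n\phi}{\bar\lambda}+p_0\Big(\nu\log\frac{\lambda_1}{\bar\lambda}-C\Big). \tag{A.6}$$
By Condition 3, we can fix $t\in(0,1)$ with $t\nu(1-\kappa_1)>2\kappa_1$. Put $q_n=e^{C_t}\{\bar\lambda/(n\phi)\}^{t\nu}$. Then $g_nq_n\to0$ by (A.3). For each fixed $\omega$, Lemma 3.2 and Markov's inequality bound the probability of (A.6) by
$$q_n^{\,d(\omega)}\exp\Big\{p_0\Big(C_t+tC-t\nu\log\frac{\lambda_1}{\bar\lambda}\Big)\Big\}.$$
Because $\lambda_1/\bar\lambda\to\infty$, this is at most $q_n^{|\omega|}$ for all $\omega$ once $n$ is large. The sum over all nonempty $\omega$ is at most $(1+q_n)^{g_n}-1\to0$. Together with Step 2, this proves the theorem. □

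### Appendix A.3 Proof of Theorem 3.7

Let $\eta=1/(a-1)$ for SCAD and $\eta=1/a$ for MCP. The function $\rho(t)+\eta t^2/2$ is convex and nondecreasing on $t\ge0$. Hence the objective $Q$ in (2.2) is strongly concave with modulus $(c_*-\eta)n>0$.

The penalty on group $j$ is minimal at zero and constant for $\|\beta_j\|\ge a\sqrt{d_j}\lambda$. By Condition 4′, for large $n$ the point $\beta^0$ is therefore a local minimizer of the penalty for every $\lambda$ in the range. It follows that $Q(\beta^0+u)\le Q(\beta^0)+S^{\mathrm T}u$ for small $u$, and by concavity for all $u$. Strong concavity now gives, uniformly in $\lambda$,
$$\|\hat\beta_\lambda-\beta^0\|\le\frac{2\|S\|}{(c_*-\eta)n}=O_p(\sqrt{p_n/n})=o_p(\sqrt{d_{\min}}\,\lambda_0).$$
So w.h.p. $\alpha_\lambda\supseteq\alpha_0$ throughout the range.

By (A.2), we also have w.h.p. $\|\beta_j^*\|>a\sqrt{d_j}\lambda_{\max}$ for all $j\in\alpha_0$. On this event $\beta^*$ satisfies the optimality conditions, and so equals $\hat\beta_\lambda$, whenever $n\lambda\sqrt{d_{\min}}\ge\|T\|$. Here $\|T\|\le\|S\|+c^*n\|\beta^*-\beta^0\|=O_p(\sqrt{np_n})$.

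Index the estimators by $n\lambda$, so that the criterion takes the form (2.3). Set $\lambda_*=\sqrt{np_n/d_{\min}}$ and $\lambda_1=n\lambda_0$, and define $\bar\lambda$ as before. Then (A.3) and (A.4) hold with $C=0$. Hence (A.5) and Step 3 apply without change. □

### Appendix A.4 Proof of Proposition 4.1

Let $k=\lfloor\log n\rfloor$ and $m=(\log k)^2$. Take two groups of sizes $d_1=k$ and $d_2=1$, the constants $\phi=\gamma=\nu=1$, and the range $[k^{2/3},k/(\log k)^3]$. Let
$$b(\theta)=\theta^2/2+\log(1+2e^\theta).$$
The response is then the sum of an $N(\theta,1)$ variable and an independent Bernoulli variable with odds $2e^\theta$. We have $1\le b''\le5/4$, the third and fourth derivatives are bounded, and $b'''(0)\neq0$.

Choose an orthonormal basis $h_0,\dots,h_k$ of $\mathbb R^{k+1}$ such that $k^{-1/2}(h_1+\dots+h_k)$ is the last coordinate vector. Let the rows of $X$ be independent. Each equals $\sqrt{n/m}\,h_l^{\mathrm T}$ with probability $m/n$ for $l=0,\dots,k$, and is zero otherwise. Put $\beta^0=\sqrt k\,h_0$, so that $\|\beta^0_1\|=\sqrt{d_1}$ and $\beta_2^0=0$.

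Let $N_l$ count the rows of type $l$. For fixed $0<\varepsilon<1$, the binomial Chernoff bound gives
$$\mathrm P\Big(\max_l|N_l/m-1|>\varepsilon\Big)\le2(k+1)e^{-\varepsilon^2m/3}\to0 .$$
Thus $X^{\mathrm T}X/n-I\to0$ in operator norm, in probability. All the conditions of [11] hold, with $\kappa_1=\kappa_2=0$, $M=1/2$ and, in the notation there, $K=2$ and $\iota=1/2$.

Let $\psi=(b')^{-1}$, and let $\bar y_l$ be the mean response in the rows of type $l$. The likelihood separates over the types, so $\sqrt{n/m}\,h_l^{\mathrm T}\tilde\beta=\psi(\bar y_l)$ and
$$\sqrt n\,\tilde\beta_2=\sqrt{m/k}\,\sum_{l=1}^k\psi(\bar y_l).$$
Given $X$, the summands are independent and come from responses with $\theta=0$. The function $\psi$ is 1-Lipschitz and has a bounded third derivative. Expanding it at $b'(0)$ gives
$$\mathrm E\{\psi(\bar y_l)\mid X\}=\frac{\tau}{N_l}+O(N_l^{-3/2}),\qquad\mathrm{Var}\{\psi(\bar y_l)\mid X\}=O(N_l^{-1}),$$
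where $\tau=-b'''(0)/\{2b''(0)^2\}=3/121$. By Chebyshev's inequality,
$$n\tilde\beta_2^2=\{\tau^2+o_p(1)\}\,k/(\log k)^2. \tag{A.7}$$

By (A.2), $w_1\to1$ and $w_2=1/|\tilde\beta_2|\to\infty$ in probability. So w.h.p. $w_1\le w_2$ and $-\nabla^2\ell\succeq nI/2$. On this event, suppose that $\hat\beta_{\lambda,2}=0$ for some $\lambda$ in the range. Strong concavity and the optimality conditions give
$$\frac n2|\tilde\beta_2|\le\frac n2\|\hat\beta_\lambda-\tilde\beta\|\le\|\nabla\ell(\hat\beta_\lambda)\|\le\lambda(w_1+w_2)\le\frac{2\lambda}{|\tilde\beta_2|}.$$
Then $n\tilde\beta_2^2\le4k/(\log k)^3$, which by (A.7) has probability tending to zero. Hence w.h.p. the null group is selected at every $\lambda$ in the range. □
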